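# Which Covariate-Shift Objectives Can Be Learned from Independent Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with labels $Y=f^\star(X)+\varepsilon$, where the noise is independent of $X$ and has an unknown distribution, $f^\star$ is bounded but otherwise arbitrary, and no target data are available. We determine which robustness objectives can be optimized with a sample size that does not depend on $f^\star$. Among convex, continuous objectives that depend only on the distribution of the bias-adjusted error, the learnable ones are exactly the increasing functions of averages of its cumulant generating function. All others are unlearnable even with two hypotheses, bounded noise and an improper learner. These include the worst-case mean squared error over any nontrivial ball of a superlinear $f$-divergence. If the noise is only assumed to have conditional mean zero, only functions of the source variance remain learnable. Independence also helps with the unlearnable objectives. Over classes of vanishing Rademacher complexity, a proper learner approximates every positively homogeneous objective within a factor of 2. This constant is optimal, while without independence no constant below 3 is possible. Finally, for bounded residuals and symmetric independent noise, a cosh-loss matches the best uniform approximation with leading constant 1 on all targets of bounded density ratio.

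## 1 Introduction

In unsupervised covariate shift, a model is trained on a source distribution $P$ of instances and used on a target distribution $Q$ about which no data are available. The conditional law of the label does not change. When the hypothesis class is misspecified, the hypothesis that is best on the source may do badly on a subpopulation that the target emphasizes.

Greenfeld and Shalit (2020), building on Mooij et al. (2009), proposed to address this through the assumption

$$Y=f^\star(X)+\varepsilon,\qquad \varepsilon\perp X. \tag{1}$$

Their HSIC-loss rewards hypotheses whose residuals are independent of the instances. They relate it to shifts whose density ratio lies in a ball of a reproducing kernel Hilbert space. The proposal raises a question that does not depend on the choice of loss: **how much robustness can be obtained from assumption (1) itself?** We answer this for objectives that use no geometry on the instance space, a family that includes the standard divergence-based ones.

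A small example shows the difficulty. Let a binary feature $V$ mark a subpopulation of mass $p$, and let the two hypotheses be $V$ and $-V$. Suppose the labels look like $b-b'$, where $b,b'$ are coins of bias $p$, independent of each other and of $V$.

One explanation is that $b$ is a very irregular function of the other features and $-b'$ is noise. Then the hypothesis $-V$ errs by 2 on a subpopulation of mass $p^2$, and the hypothesis $V$ never errs by more than 1. Another explanation is that $-b'$ is the function and $b$ is noise, which reverses the roles. Both explanations satisfy (1), and no fixed sample size separates them. We show that this ambiguity is the only obstacle to learning, and that it never costs more than the factor 2 seen here.

Our contributions, under the conditions of Section 2, are the following.

1. We characterize the learnable objectives (Theorem 5). The negative direction holds for improper learners and two hypotheses. The positive direction holds for every class of vanishing Rademacher complexity and needs no moments of the noise.
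2. We deduce that the worst-case mean squared error is unlearnable for every nontrivial shift penalty (Corollary 6). We also show that without independence only the source variance can be learned (Theorem 7).
3. We prove that, under independence, the optimal approximation factor for proper learning of homogeneous objectives is 2 (Theorem 8).
4. For bounded residuals, we give a simple loss that learns one of the learnable objectives at the usual Rademacher rate, and derive its guarantee on unknown targets (Theorem 9).

## 2 Background and Setup

For a predictor $u$, let $g_u=f^\star(X)-u(X)$ with $X\sim P$. Write $\bar A=A-\mathbb EA$. Then $\bar g_u$ is the error of $u$ after adjusting its source bias, as is done when training with the HSIC-loss.

Random variables live on an atomless probability space and, apart from the noise and labels in (1), are bounded. We write $A\oplus B$ for a sum of independent copies, $N$ for a uniform random sign, and $c_A$ for the characteristic function of $A$. The convex order $A\le_{cx}B$ means that $\mathbb EA=\mathbb EB$ and $\mathbb E(A-z)_+\le\mathbb E(B-z)_+$ for all $z$. It is preserved by adding an independent variable. Learners and suprema over classes are assumed measurable.

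### 2.1 Robustness Criteria

**Definition 1.** A *criterion* is a map $R$ from bounded random variables to $[0,\infty)$ such that:

- (a) $R(A)$ depends only on the law of $\bar A$;
- (b) $R$ is convex;
- (c) $R(A)=0$ exactly when $A$ is constant;
- (d) $R$ is continuous along uniformly bounded sequences that converge in law.

A *shift penalty* is a map $\alpha(Q)\in[0,\infty]$ that depends only on the law of $w=dQ/dP$, vanishes at $P$, and has uniformly integrable sublevel sets $\{w:\alpha\le c\}$. Examples are the $f$-divergences with superlinear $f$, such as KL and $\chi^2$. Their balls are also examples, with $\alpha=0$ inside and $\alpha=\infty$ outside. The worst-case target error

$$R_\alpha(A)=\sup_Q\{\mathbb E_Q\bar A^2-\alpha(Q)\}$$

is a criterion. Here $\bar A$ is always centered under $P$. Properties (b) and (c) are immediate. For (a) and (d), the supremum of $\mathbb E[w\bar A^2]$ over all $w$ with a given law is the integral of the product of the two quantile functions. If $|\bar A|\le M$, only the uniformly integrable family $\{\alpha\le M^2\}$ matters.

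For a ball, $\sqrt{R_\alpha}$ is a positively homogeneous criterion. We will use the case

$$\rho_\Gamma(A)=\sup_{dQ/dP\le\Gamma}(\mathbb E_Q\bar A^2)^{1/2},$$

the worst error over subpopulations of mass at least $1/\Gamma$.

**Lemma 2.** *Let $R$ be a criterion.*

1. *If $\bar A\le_{cx}\bar B$, then $R(A)\le R(B)$. In particular, $R(\mathbb E[A\mid\mathcal G])\le R(A)\le R(A\oplus B)$.*
2. *$R(cA)\ge cR(A)$ for $c\ge1$.*
3. *$R$ is uniformly continuous, in Wasserstein-1 distance, on the laws supported in any bounded interval.*

*Proof.* Average the quantile functions of $\bar A$ and $\bar B$ over $m$ equal blocks. The first vector is majorized by the second, so it is a convex combination of permutations of the second. Apply (a) and (b), then let $m\to\infty$ using (d). The second claim follows from convexity and $R(0)=0$. The third follows from (d) and compactness. ∎

### 2.2 Entropic Criteria

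By the Donsker–Varadhan formula, the cumulant generating function is a penalized worst-case target bias:

$$\Lambda_A(t)=\log\mathbb Ee^{t\bar A}=\sup_Q\{t\,\mathbb E_Q\bar A-\mathrm{KL}(Q\|P)\}.$$

Put $K_A(t)=\Lambda_A(t)/\log\cosh t$. This extends continuously to $T=[-\infty,\infty]$, with $K_A(0)=\operatorname{Var}A$ and $K_A(\pm\infty)=\operatorname{ess\,sup}(\pm\bar A)$. It satisfies $K_{A\oplus B}=K_A+K_B$ and is monotone in the convex order. For a probability measure $\mu$ on $T$, define

$$\Phi_\mu(A)=\int K_A\,d\mu .$$

If $\mu$ is carried by $\mathbb R$, then $\Phi_\mu$ is a criterion. Property (d) follows by dominated convergence, since $K_A\le K_{MN}$ when $|\bar A|\le M$.

**Definition 3.** A criterion is *entropic* if it equals $F\circ\Phi_\mu$ for a probability measure $\mu$ on $\mathbb R$ and a continuous, strictly increasing $F$.

### 2.3 Learnability

We use a weak notion of learnability, which makes the negative results stronger.

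**Definition 4.** $R$ is *learnable* if the following holds for all $M,\eta>0$, every source $P$, and every class $\mathcal H$ of two functions bounded by $M$. There are $n$, $M'$ and a learner mapping $n$ samples to a function $\hat u$ bounded by $M'$, such that

$$R(g_{\hat u})\le\min_{h\in\mathcal H}R(g_h)+\eta$$

with probability at least $2/3$. This must hold for every measurable $|f^\star|\le M$ and every mean-zero noise $|\varepsilon|\le M$ independent of $X$.

The learner may be randomized and may know $P$. It is *proper* if $\hat u\in\mathcal H$. It has *factor* $c$ if the same holds with the minimum multiplied by $c$.

Our positive results allow general classes. Let $\mathfrak R_n=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(X_i)$ be the Rademacher complexity.

**Condition (U).** Model (1) holds, $|f^\star-h|\le M$ for all $h\in\mathcal H$, and $|c_\varepsilon|\ge1/2$ on $[0,\tau]$. The learner is given $M$, $\tau$ and a tolerance

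$$\eta\ge(8\tau\mathfrak R_n+2n^{-1/2})/\delta.$$

Every noise law satisfies the assumption on $c_\varepsilon$ for some $\tau>0$. A *modulus* is a function $\omega$ that depends only on the criterion, $M$ and $\tau$, with $\omega(\eta)\to0$ as $\eta\to0$.

## 3 Proposed Method

Let $r_j^h=y_j-h(x_j)$ and $\hat c_h(t)=\frac1n\sum_je^{itr_j^h}$, and write $\|c\|=\frac1\tau\int_0^\tau|c(t)|\,dt$.

**Algorithm 1: Optimistic explanation.** The input includes a criterion $\Psi$.

1. Call $\big((A_h)_{h\in\mathcal H},\chi\big)$ an *explanation* if each $A_h$ is a law on $[-M,M]$, the function $\chi:[0,\tau]\to\mathbb C$ is measurable, and $\|\hat c_h-\chi\,c_{A_h}\|\le\eta$ for all $h$.
2. Choose an explanation and $\hat h\in\mathcal H$ for which $\Psi(A_{\hat h})$ is within $\eta$ of its infimum over all such choices.
3. Output $\hat h$. If no explanation exists, output any hypothesis.

This is an information-theoretic procedure. For one family of entropic criteria, ordinary loss minimization is enough.

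**Algorithm 2: Learning with the cosh-loss.** Given $\lambda>0$, output a minimizer $(\hat h,\hat b)$ over $\mathcal H\times\mathbb R$ of

$$\frac1n\sum_j\cosh\big(\lambda(r_j^h-b)\big).$$

For linear classes this is a convex problem. We assume that the minimum is attained.

### 3.1 Understanding the Two Methods

Under (1), the noise multiplies the characteristic function of every error $g_h$ by the same unknown factor. Algorithm 1 does not try to identify this factor. It relies on the fact that, in any exact explanation, $g_h\oplus A_{h'}$ and $g_{h'}\oplus A_h$ have the same law. An additive criterion therefore ranks hypotheses identically in all exact explanations. For a subadditive criterion, choosing the most favorable explanation loses at most a factor of 2.

In Algorithm 2, minimizing over $b$ and squaring gives $n^{-2}\sum_{j,k}\cosh(\lambda(r_j^h-r_k^h))$. Like the HSIC-loss, this is a shift-invariant sum over pairs of residuals. It needs no kernel on the instances, and the noise multiplies its population value by a constant.

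## 4 Theoretical Results

Omitted proofs are in the appendix.

### 4.1 Learnability: A Characterization

**Theorem 5.** *For a criterion $R$, the following are equivalent.*

1. *$R$ is learnable.*
2. *$R$ is entropic.*
3. *There are a proper learner and a modulus $\omega$ such that, under (U), with probability at least $1-\delta$,*
$$R(g_{\hat h})\le\inf_{h\in\mathcal H}R(g_h)+\omega(\eta).$$

*When $R=F\circ\Phi_\mu$, Algorithm 1 with $\Psi=\Phi_\mu$ is such a learner.*

The main work is to prove that 1 implies 2. An improper learner never has to choose between the given hypotheses, so its success does not directly show that their ranking is identifiable. It shows only that indistinguishable problems share a minimizer along certain lines. We turn this into a statement about supporting hyperplanes and integrate it along a level set. The conclusion is that adding an independent variable can never reverse a ranking, and this forces the entropic form.

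### 4.2 Lower Bound

**Corollary 6.** *Let $\alpha$ be a shift penalty that is finite at some $Q\ne P$. Then $R_\alpha$ is not learnable. Neither is the uncentered risk $\sup_Q\{\mathbb E_Q\,g_u^2-\alpha(Q)\}$, with Definition 4 applied verbatim.*

The uncentered risk is the usual robust mean squared error under covariate shift, minus the noise variance. The corollary holds for every ball of positive radius, however small.

### 4.3 The Role of Independence

**Theorem 7.**

- *(a) Replace independence in Definition 4 by $\mathbb E[\varepsilon\mid X]=0$. Then a criterion is learnable if and only if it is a continuous, strictly increasing function of the variance.*
- *(b) If the noise is independent and its law is given to the learner, every criterion is learnable.*

The three noise assumptions thus give three exact answers.

| Assumption on the noise | Learnable criteria |
|---|---|
| Conditional mean zero | Functions of the source variance |
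| Independent, unknown law | Entropic criteria |
| Independent, known law | All criteria |

### 4.4 The Optimal Approximation Factor

**Theorem 8.**

- *(a) Let $R$ be a positively homogeneous criterion. There is a modulus $\omega$ such that, under (U), Algorithm 1 with $\Psi=R$ satisfies, with probability at least $1-\delta$,*
$$R(g_{\hat h})\le2\inf_{h\in\mathcal H}R(g_h)+\omega(\eta).$$
- *(b) For $\Gamma>4$, no proper learner for $\rho_\Gamma$ has a factor below $2-2\Gamma^{-1/2}$.*
- *(c) If only $\mathbb E[\varepsilon\mid X]=0$ is assumed, then for $\Gamma>4$ no proper learner for $\rho_\Gamma$ has a factor below $3-4/\Gamma$.*

Part (a) covers the worst-case root mean squared error over every ball in Section 2.1, and the centered $L^p$ errors for $1\le p<\infty$. Letting $\Gamma\to\infty$ in (b) shows that 2 is the best universal constant. Part (c) is a version of a familiar barrier, included to show that (a) needs independence.

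### 4.5 Robustness Against Covariate Shift

Define the entropic criterion $\Delta_\lambda(A)=(\Lambda_A(\lambda)+\Lambda_A(-\lambda))/(2\lambda)$, and the best uniform approximation error

$$\Delta_\infty=\inf_{h\in\mathcal H,\,b\in\mathbb R}\|f^\star-h-b\|_{L^\infty(P)}.$$

**Theorem 9.** *Assume (1) and $|Y-h(X)|\le M$ for all $h\in\mathcal H$. Put*

$$\kappa=e^{2\lambda M}\Big(2\lambda\mathfrak R_n+\sqrt{\log(4/\delta)/(2n)}\Big).$$

*With probability at least $1-\delta$, Algorithm 2 satisfies*

$$\Delta_\lambda(g_{\hat h})\le\inf_{h\in\mathcal H}\Delta_\lambda(g_h)+2\kappa/\lambda.$$

*On the same event, for all $\Gamma\ge1$ and all $Q$ with $dQ/dP\le\Gamma$,*

$$\sqrt{\operatorname{Var}_Q(g_{\hat h})}\le\Delta_\infty+\frac{\log(2\Gamma)+\sqrt2+3\kappa}{\lambda}.$$

*If the noise is symmetric, the same bound holds for $\|f^\star-\hat h-\hat b\|_{L^2(Q)}$.*

Suppose $\mathfrak R_n=O(n^{-1/2})$ and $\delta$ is fixed. For fixed $\lambda$, the first bound has rate $n^{-1/2}$. Taking $\lambda=\log n/(8M)$ gives target error at most $\Delta_\infty+O(M\log(2\Gamma)/\log n)$, without knowledge of $\Gamma$.

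## 5 Related Work

Mooij et al. (2009) introduced regression by dependence minimization, and Greenfeld and Shalit (2020) applied it to covariate shift. Their kernel classes of shifts use the geometry of the instances and lie outside Definition 1.

The closest work on our objectives is Duchi, Hashimoto and Namkoong (2023). They optimize worst-case subpopulation risk when the conditional risk is smooth, and prove that the rates deteriorate with the dimension. They ask for restrictions that allow faster learning. Corollary 6 shows that independent noise alone does not suffice for exact optimization of the squared error, even improperly. Theorem 8 shows that it suffices for a factor of 2, with a remainder that involves the instances only through $\mathfrak R_n$. Kostin, Gnecco and Yang (2025) study robust risks that are only partially identified, in linear structural models.

Amortila, Cao and Krishnamurthy (2024) bound the target squared error by 17 times the squared uniform misspecification, plus a fast statistical term. They improve 17 to 10 at a slower rate and ask for the optimal constant. Theorem 9 attains the constant 1, at the price of symmetric independent noise and a logarithmic remainder. The barrier at 3 for proper learning is known in density estimation (Bousquet, Kane and Moran, 2019) and for $L^1$ regression (Li, Han and Jun, 2026). Theorem 8(c) follows the same pattern.

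Exponential losses are classical (Zellner, 1986), as is their insensitivity to independent background risk. They also underlie tilted risk minimization (Li et al., 2021). The last step of our characterization is modeled on Mu, Pomatto, Strack and Tamuz (2024). They show that additive statistics monotone in first-order dominance are mixtures of normalized cumulant generating functions, and they study preferences invariant to background risk. We borrow their strategy of adding an auxiliary independent variable and then separating. We apply it to the convex order and use Pólya's theorem to construct that variable. Whitmeyer (2026) treats the convex order on $L^p$ domains, where only two moments survive. For us such a representation is a tool. The new results are its equivalence with learnability, including improper learnability, and the sharp factor 2.

## 6 Conclusion

For criteria that depend only on the distribution of the error, we have determined what independent noise adds to a mean-zero assumption. It enlarges the learnable criteria from functions of the variance to the entropic family, and it makes every homogeneous criterion properly learnable within a factor of 2.

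The moduli in Theorems 5 and 8 come from compactness, and we claim neither a rate nor an efficient implementation for Algorithm 1. The negative results concern sample sizes that are uniform over $f^\star$, so they do not rule out learning under a known smoothness bound. The optimal factor for improper learners remains open.

## 7 Appendix

### 7.1 Indistinguishable Problems

We use the standard device of a random function that looks like noise at the resolution of the sample. Let $X=(V,U)$, where $V\in\{0,1\}$ is nonconstant and $U$ is an independent uniform variable on $(0,1]$.

A *world* is a pair $(S,\varepsilon)$ of bounded variables, conditionally independent given $V$, with $\mathbb E[\varepsilon\mid V]=0$. Two worlds are *matched* if $(V,S+\varepsilon)$ has the same law in both.

Let $q_v$ be the quantile function of $S$ given $V=v$. For $\theta\in[0,1)^L$, define

$$w_\theta(u)=(Lu+\theta_{\lceil Lu\rceil})\bmod1,\qquad f_\theta(v,u)=q_v(w_\theta(u)).$$

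For every $\theta$, the variable $w_\theta(U)$ is uniform and independent of $V$. Hence $(V,f_\theta(X))$ has the law of $(V,S)$. Generate labels $f_\theta(X)+\varepsilon$, drawing $\varepsilon$ given $V$ independently of $U$. If $\varepsilon$ is independent of $V$, this satisfies (1).

Now draw $\theta$ uniformly. When $U_1,\dots,U_n$ lie in distinct cells $((k-1)/L,k/L]$, the values $w_\theta(U_i)$ are conditionally independent and uniform. Therefore

$$\text{the sample laws of two matched worlds are within }n^2/L\text{ in total variation.}\tag{2}$$

**Lemma 10.** *Suppose $R$ is learnable under a noise assumption satisfied by two matched worlds $(S_j,\varepsilon_j)$, $j=1,2$. Then the functions $r_j(t)=R(S_j+tV)$ have a common minimizer.*

*Proof.* Each $r_j$ is convex. It is also coercive, since $r_j(t)\ge R(\mathbb E[S_j\mid V]+tV)$ and Lemma 2 applies. Let $t_j$ minimize $r_j$. If there is no common minimizer, compactness gives $\eta>0$ such that no $t$ is $2\eta$-optimal for both functions.

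Take $\mathcal H=\{-t_1V,-t_2V\}$, whose optimal value in world $j$ is $\min r_j$. Fix a learner with accuracy $\eta$, sample size $n$ and output bound $M'$. In what follows, conditional expectations are over a fresh instance. Put

$$\hat t=\mathbb E[\hat u\mid V=0]-\mathbb E[\hat u\mid V=1].$$

Then in world $j$ we have $R(f_\theta-\mathbb E[\hat u\mid V])=r_j(\hat t)$.

Split $[0,1)$ into $m$ equal intervals $I_k$, and let $J$ be the index of the one containing $w_\theta(U)$. Lemma 2 gives

$$R(g_{\hat u})\ge R\big(\mathbb E[f_\theta\mid V,J]-\mathbb E[\hat u\mid V,J]\big).$$

As $m\to\infty$, $\mathbb E[f_\theta\mid V,J]$ approaches $f_\theta$ in $L^1$, uniformly in $\theta$ and $L$. For fixed $m$,

$$\mathbb E[\hat u\mid V=v,J=k]-\mathbb E[\hat u\mid V=v]=\sum_{\text{cells }C}\int_C\hat u(v,u)\big(m\mathbf 1\{w_\theta(u)\in I_k\}-1\big)\,du .$$

Each term is at most $2M'/L$ in absolute value. Given the sample and the learner's randomness, the terms from unvisited cells are independent and centered. The sum therefore has second moment at most $(2M'n/L)^2+4M'^2/L$.

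Fix $m$ large and let $L\to\infty$. Uniform continuity gives $R(g_{\hat u})\ge r_j(\hat t)-\eta$ with probability tending to one. So in world $j$, the number $\hat t$ is $2\eta$-optimal for $r_j$ with probability at least $2/3-o(1)$. These two events are disjoint, which contradicts (2). ∎

For centered $\xi_1,\xi_2$, the worlds $(G\oplus\xi_1,\xi_2)$ and $(G\oplus\xi_2,\xi_1)$ are matched and have independent noise. Thus every learnable criterion has the following property.

> **(★)** For every pair $(G,V)$ with $V$ binary and nonconstant, and all $\xi_1,\xi_2$, the functions $t\mapsto R((G+tV)\oplus\xi_j)$, $j=1,2$, have a common minimizer.

### 7.2 From Common Minimizers to a Common Ranking

**Lemma 11.** *If a criterion satisfies (★), there are no $A,B,\xi_1,\xi_2$ with*

$$R(A\oplus\xi_1)<R(B\oplus\xi_1)\quad\text{and}\quad R(A\oplus\xi_2)>R(B\oplus\xi_2).$$

*Proof.* Suppose there are, and center all four variables. By (d), both inequalities survive small perturbations. We may therefore assume that $A=a_I$ and $B=b_I$, where $I$ is uniform on $\{1,\dots,m\}$, $m\ge3$, and $a,b$ belong to

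$$E=\Big\{x\in\mathbb R^m:\sum_ix_i=0\Big\}.$$

We may also assume that $\xi_1=\xi_0\oplus U_\delta$, with $U_\delta$ uniform on $[-\delta,\delta]$.

Define the convex functions $R_j(x)=R(x_I\oplus\xi_j)$ on $E$, and let $\mathcal C=\{R_1\le R_1(b)\}$. Since $R_1(x)\ge R(x_I)$, Lemma 2 shows that $\mathcal C$ is compact. Its interior is $\{R_1<R_1(b)\}$ and contains $a$.

Choose $\ell$ larger than both $\|\xi_2\|_\infty$ and $1+\max_{x\in\mathcal C}\|x\|_\infty$. Mix the law of $\xi_2$ with a small multiple of the uniform law on $[-\ell,\ell]$. This preserves $R_2(a)>R_2(b)$, leaves $\mathcal C$ unchanged, and gives $\xi_2$ support $[-\ell,\ell]$.

*Claim.* If $x\in\mathcal C$, $\psi$ is a subgradient of $R_2$ at $x$, and $y\in E$ satisfies $\psi\cdot y=0$, then $R_1(x+ty)\ge R_1(x)$ for all $t$.

Rescale so that $\|y\|_\infty<1/2$. Let $V$ be binary with $\Pr(V=1\mid I)=\frac12+y_I$, and put $D=V-\frac12-y_I$. Given $I$, the variable $D$ is centered, takes both signs, and is bounded by 1. With $\xi_j$ independent of $(I,V)$, put

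$$Z_j=(x+ty)_I+\xi_j,\qquad r_j(t)=R((x_I+tV)\oplus\xi_j)=R(Z_j+tD).$$

Note that $R(Z_j)=R_j(x+ty)$ and $r_j(0)=R_j(x)$.

*Step 1: zero is the only minimizer of $r_2$.* Let $0<|t|\le1$. The support of $Z_2$ is a union of intervals containing 0, so it is a compact interval $\mathcal J$. The continuous function

$$\pi(z)=\mathbb E(Z_2+tD-z)_+-\mathbb E(Z_2-z)_+$$

is nonnegative by conditional Jensen. It is strictly positive for $z\in\mathcal J$. Indeed, with positive probability $Z_2$ is so close to $z$ that the two possible values of $Z_2+tD$ lie on opposite sides of $z$. Hence $\pi$ is bounded away from zero on a neighborhood of $\mathcal J$.

For $\gamma>0$, the function $\mathbb E((1+\gamma)Z_2-z)_+-\mathbb E(Z_2-z)_+$ is at most $\gamma\mathbb E|Z_2|$ and vanishes outside $(1+\gamma)\mathcal J$. For small $\gamma$ it follows that $(1+\gamma)Z_2\le_{cx}Z_2+tD$. Lemma 2 and the subgradient inequality give

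$$r_2(t)\ge(1+\gamma)R(Z_2)>R_2(x+ty)\ge R_2(x)=r_2(0).$$

Since $r_2$ is convex, zero is its only minimizer. By (★), zero also minimizes $r_1$.

*Step 2: $r_1(t)\le R_1(x+ty)+o(|t|)$.* Let $|t|<\delta$. Given $I$, the distribution functions of $U_\delta+tD$ and $U_\delta$ agree on $[-\delta+|t|,\delta-|t|]$, because $D$ is centered. Their quantile functions therefore agree outside a set of measure $|t|/\delta$. They differ everywhere by at most $|t|$.

Coupling by quantiles shows that $Z_1+tD$ has the law of $Z_1+|t|W_t$, where $|W_t|\le1$ and $\Pr(W_t\ne0)\le|t|/\delta$. By convexity and uniform continuity,

$$r_1(t)-R(Z_1)\le|t|\big(R(Z_1+W_t)-R(Z_1)\big)=o(|t|).$$

The two steps give $R_1(x+ty)\ge R_1(x)-o(|t|)$ for both signs of $t$. Convexity proves the claim.

*Integration.* Intersect $\mathcal C$ with a two-dimensional plane containing $a$ and $b$. The boundary of this section is a closed Lipschitz curve $x(s)$ that passes through $b$ and surrounds $a$. Let $s$ be a point where the curve is differentiable, and let $\psi\neq0$ be a subgradient of $R_2$ at $x(s)$.

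By the claim, the hyperplane $x(s)+\psi^\perp$ misses the interior of $\mathcal C$, so it supports $\mathcal C$. Thus $\psi\cdot x(\cdot)$ has an extremum at $s$, and $\psi\cdot x'(s)=0$. This equality is trivial for $\psi=0$, so it holds for every subgradient. The directional derivative of $R_2$ along $x'(s)$ is therefore zero.

The Lipschitz function $R_2(x(s))$ is consequently constant, equal to $R_2(b)$. Since $a$ lies in the convex hull of the curve, $R_2(a)\le R_2(b)$. This is a contradiction. ∎

### 7.3 From a Common Ranking to the Entropic Form

We use the following case of Pólya's theorem (Hardy, Littlewood and Pólya, 1952, Theorem 56). If a real polynomial $d$ is strictly positive on $[0,\infty)$, then $(1+x)^md(x)$ has nonnegative coefficients for all large $m$.

**Lemma 12.** *Let $A,B$ be centered and finitely supported on $\delta\mathbb Z$, with $K_B<K_A$ on $\mathbb R$. Then $B\oplus Z\le_{cx}A\oplus Z$ for some bounded $Z$.*

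*Proof.* Rescale to $\delta=1$. Only finitely many of the numbers $d_k=\mathbb E(A-k)_+-\mathbb E(B-k)_+$ are nonzero. Their second differences are $\Pr(A=k)-\Pr(B=k)$. So $d(x)=\sum_kd_kx^k$ satisfies

$$(x-2+x^{-1})\,d(x)=\mathbb Ex^A-\mathbb Ex^B.$$

It follows that $d(x)>0$ for positive $x\ne1$, and that $d(1)=(\operatorname{Var}A-\operatorname{Var}B)/2>0$. After factoring out its lowest power of $x$, the function $d$ is a polynomial that is positive on $[0,\infty)$.

Choose $m$ by Pólya's theorem, and let $Z$ be binomial with parameters $m$ and $1/2$. The coefficient of $x^k$ in $2^{-m}(1+x)^md(x)$ is

$$\mathbb E(A\oplus Z-k)_+-\mathbb E(B\oplus Z-k)_+ ,$$

so this difference is nonnegative at every integer $k$. It is linear between integers. ∎

**Lemma 13.** *A criterion satisfying (★) is entropic.*

*Proof.* Write $A\preceq B$ if $R(A\oplus\xi)\le R(B\oplus\xi)$ for all $\xi$. This relation is transitive and is preserved by independent sums. It holds whenever $\bar A\le_{cx}\bar B$. By Lemma 11, any two variables are comparable.

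*First, $A\preceq B$ is incompatible with $K_B<K_A$ on $T$.* Suppose both hold. Center $A$ and $B$, and choose $\delta\in(0,1]$ with $K_B+3\delta<K_A$ on $T$. Let $W^\circ$ denote the unbiased random rounding of $W$ to $\delta\mathbb Z$. The rounding error is conditionally centered and bounded by $\delta$, so

$$W\le_{cx}W^\circ\le_{cx}W\oplus\delta N.$$

Convexity of $\log\cosh$ gives $K_{\delta N}\le\delta$. Hence $B'=(B\oplus\delta N\oplus\delta N)^\circ$ satisfies $K_{B'}<K_{A^\circ}$. Lemma 12 provides $Z$ with $B'\oplus Z\le_{cx}A^\circ\oplus Z$. For $W=A\oplus\delta N\oplus Z$ we obtain

$$W\oplus\delta N\preceq B\oplus\delta N\oplus\delta N\oplus Z\preceq B'\oplus Z\preceq A^\circ\oplus Z\preceq W.$$

Iterating, $R(\delta S_k)\le R(W\oplus\delta S_k)\le R(W)$ for every sum $S_k$ of $k$ independent signs. For odd $k$, conditioning on the sign of $S_k$ gives $R(\delta S_k)\ge R(\delta\,\mathbb E|S_k|\,N)$. This tends to infinity by Lemma 2, a contradiction.

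*Second, we separate.* The set $\mathcal S=\{K_B-K_A:A\preceq B\}\subset C(T)$ is closed under addition and contains no everywhere negative function. Its convex hull contains none either, since the weights of such a combination could be made rational and then scaled to integers.

Separate this hull from the open cone of negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ on $T$ with $\int s\,d\mu\ge0$ for all $s\in\mathcal S$. That is, $A\preceq B$ implies $\Phi_\mu(A)\le\Phi_\mu(B)$.

*Finally, we identify $R$.* If $\Phi_\mu(A)\le\Phi_\mu(B)$, then $\Phi_\mu(A)<\Phi_\mu(B\oplus\delta N)$ for every $\delta>0$. Comparability forces $A\preceq B\oplus\delta N$. Letting $\delta\to0$ gives $R(A)\le R(B)$. Thus $R=F\circ\Phi_\mu$ for a nondecreasing $F$.

Both $s\mapsto\Phi_\mu(sN)$ and $s\mapsto R(sN)$ are finite and convex on $\mathbb R$ and vanish only at 0. Each is therefore an increasing homeomorphism of $[0,\infty)$, and so is $F$.

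Let $A_p$ equal $\pm1$ with probability $p$ each, and 0 otherwise. Then $\Phi_\mu(A_p)\ge\mu(\{\pm\infty\})$, while $R(A_p)\to0$ as $p\to0$. Hence $\mu$ is carried by $\mathbb R$. ∎

### 7.4 Analysis of Algorithm 1

**Lemma 14.** *For every criterion $\Psi$ there is a modulus $\omega_0$ such that, under (U), with probability at least $1-\delta$, the chosen explanation satisfies, for all $h\in\mathcal H$,*

$$\Psi(A_{\hat h})\le\min\{\Psi(A_h),\Psi(g_h)\}+\eta,\tag{3}$$

$$\Psi(g_{\hat h}\oplus A_h)\le\Psi(g_h\oplus A_{\hat h})+\omega_0(8\eta).\tag{4}$$

*Proof.* Fix $t\in[0,\tau]$, and let $Z_h$ be the real or the imaginary part of $\hat c_h(t)-c_\varepsilon(t)c_{g_h}(t)$. Symmetrization and contraction (Mohri et al., 2018) give $\mathbb E\sup_h(\pm Z_h)\le2\tau\mathfrak R_n$. For any fixed $h_0$,

$$\sup_h|Z_h|\le\sup_h(Z_h-Z_{h_0})+\sup_h(Z_{h_0}-Z_h)+|Z_{h_0}|.$$

The right side has expectation at most $4\tau\mathfrak R_n+n^{-1/2}$. Add the real and imaginary parts, average over $t$, and apply Markov's inequality. With probability at least $1-\delta$,

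$$\sup_h\|\hat c_h-c_\varepsilon c_{g_h}\|\le\eta.$$

On this event the true errors and noise form an explanation, which gives (3).

For the chosen explanation, put $e_h=c_\varepsilon c_{g_h}-\chi c_{A_h}$, so that $\|e_h\|\le2\eta$. The unknown function $\chi$ cancels in the identity

$$c_\varepsilon\,(c_{g_{\hat h}}c_{A_h}-c_{g_h}c_{A_{\hat h}})=e_{\hat h}c_{A_h}-e_hc_{A_{\hat h}}.$$

Since $|c_\varepsilon|\ge1/2$, the characteristic functions of $g_{\hat h}\oplus A_h$ and $g_h\oplus A_{\hat h}$ are within $8\eta$ in $\|\cdot\|$.

Characteristic functions of laws on $[-2M,2M]$ are entire, so $\|c_A-c_B\|$ is a metric on these laws. It is weakly continuous and the space is weakly compact, so it induces the weak topology. Thus $\Psi$ is uniformly continuous in this metric. Taking $\omega_0$ to be its modulus of continuity proves (4). ∎

### 7.5 Proofs

#### 7.5.1 Proof of Theorem 5

Lemmas 10 and 13 show that 1 implies 2.

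Suppose $R=F\circ\Phi_\mu$, and apply Lemma 14 with $\Psi=\Phi_\mu$. By additivity, (4) and (3) give

$$\Phi_\mu(g_{\hat h})\le\Phi_\mu(g_h)+\Phi_\mu(A_{\hat h})-\Phi_\mu(A_h)+\omega_0(8\eta)\le\Phi_\mu(g_h)+\eta+\omega_0(8\eta).$$

Since $F$ is uniformly continuous on bounded intervals, 3 follows.

In the setting of Definition 4, we have $|f^\star-h|\le2M$ and $\mathfrak R_n\le M\sqrt{2\log2/n}$. Also $|c_\varepsilon|\ge\cos1>1/2$ on $[0,1/M]$. So (U) holds with a tolerance tending to zero, and 3 implies 1. ∎

#### 7.5.2 Proof of Corollary 6

Let $\widetilde R$ be the uncentered risk, and put $R^\flat(A)=\min_b\widetilde R(A+b)$. This is a criterion, by the argument in Section 2.1 and because $-b$ may be restricted to the convex hull of the range of $A$. For symmetric $A$, the convex function $b\mapsto\widetilde R(A+b)$ is even, so $R^\flat(A)=R_\alpha(A)$.

If $\widetilde R$ is learnable, the proof of Lemma 10 applies to $R^\flat$. Give each of the two hypotheses the intercept that is optimal in its own world, and use $R^\flat(g_{\hat u})\le\widetilde R(g_{\hat u})$. Then $R^\flat$ satisfies (★).

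It therefore suffices to show that no entropic criterion $F\circ\Phi_\mu$ agrees with $R_\alpha$ on symmetric variables. Suppose one does. Put $\phi(s)=\Phi_\mu(sN)$, which is strictly convex because $\mu$ is carried by $\mathbb R$. For independent signs $N,N'$ and $s,\sigma\ge0$,

$$R_\alpha(sN)=s^2,\qquad R_\alpha(sN+\sigma N')=s^2+\sigma^2+G(2s\sigma),$$

where $G(u)=\sup_Q\{u\,\mathbb E_Q[NN']-\alpha(Q)\}$. As $u\to\infty$,

$$G(u)/u\to\beta=\sup\{\mathbb E_Q[NN']:\alpha(Q)<\infty\}.$$

We have $\beta>0$, since a nonconstant density of finite penalty can be rearranged so that its larger values lie on $\{NN'=1\}$.

Additivity of $\Phi_\mu$ and injectivity of $F$ give, for fixed $\sigma>0$ and $s\to\infty$,

$$\phi(s)+\phi(\sigma)=\phi\Big(\sqrt{s^2+\sigma^2+G(2s\sigma)}\Big)=\phi(s+\beta\sigma+o(1)).$$

Let $c\in(0,\infty]$ be the limiting slope of $\phi$. Subtracting $\phi(s)$ and taking the limit yields $\phi(\sigma)=c\beta\sigma$. Hence $c$ is finite and $\phi$ is linear on $[0,\infty)$, a contradiction. ∎

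#### 7.5.3 Proof of Theorem 7

(a) Under conditional mean zero, $\operatorname{Var}(Y-h(X))=\operatorname{Var}(g_h)+\mathbb E\varepsilon^2$. Minimizing the empirical residual variance therefore learns every continuous increasing function of the variance.

Conversely, a criterion that is learnable in this model equals $F\circ\Phi_\mu$ by Theorem 5. Let $V$ be a fair coin and $\zeta$ an independent centered variable. The worlds $(0,V\zeta)$ and $(V\zeta,0)$ are matched. In the first, $R(tV)$ has zero as its only minimizer. By Lemma 10, zero minimizes $t\mapsto\Phi_\mu(V\zeta+tV)$.

We have

$$\Lambda_{V\zeta+tV}(s)=\log\frac{e^{-st/2}+e^{st/2+\Lambda_\zeta(s)}}2,\qquad\operatorname{Var}(V\zeta+tV)=\frac{\operatorname{Var}\zeta}2+\frac{t^2}4 .$$

Differentiate at $t=0$. This may be done under the integral, since convexity bounds the difference quotients by those at $t=\pm1$. For every centered $\zeta$ we obtain

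$$\int_{s\ne0}\frac{s\tanh(\Lambda_\zeta(s)/2)}{\log\cosh s}\,d\mu(s)=0.\tag{5}$$

Take $\zeta=k(b-p)$, where $b$ is a coin of bias $p=k^{-3}$, and let $k\to\infty$. For $s<0$,

$$0\le\Lambda_\zeta(s)\le p(e^{sk}-1-sk)\le s^2/(2k).$$

On this half-line the integrand tends to zero and is dominated by the bounded function $|s|\min(1,s^2)/\log\cosh s$. For $s>0$, we have $\Lambda_\zeta(s)\ge sk(1-p)+\log p\to\infty$. Fatou's lemma and (5) then force $\mu((0,\infty))=0$. Using $-\zeta$ gives $\mu((-\infty,0))=0$. Hence $\Phi_\mu$ is the variance.

(b) Run Algorithm 1 with $\Psi=R$, allowing only $\chi=c_\varepsilon$. On the event in the proof of Lemma 14, $\|c_{A_{\hat h}}-c_{g_{\hat h}}\|\le4\eta$. Together with (3), this gives $R(g_{\hat h})\le R(g_h)+\eta+\omega_0(4\eta)$ for all $h$. ∎

#### 7.5.4 Proof of Theorem 8

(a) A convex, positively homogeneous criterion is subadditive. Lemma 2, (4) and (3) give, for every $h$,

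$$R(g_{\hat h})\le R(g_{\hat h}\oplus A_h)\le R(g_h)+R(A_{\hat h})+\omega_0(8\eta)\le2R(g_h)+\eta+\omega_0(8\eta).$$

(b) Let $V,b,b'$ be independent coins of bias $p=\Gamma^{-1/2}$, and let $\mathcal H=\{V,-V\}$. The two worlds

$$(S,\varepsilon)=\pm(b-p,\;p-b')$$

are matched and have independent noise. In each world, one hypothesis has centered error $\pm(b-V)$, for which $\rho_\Gamma\le1$. The other has centered error $\pm(b+V-2p)$. Its absolute value is $2-2p$ on an event of probability $1/\Gamma$, so $\rho_\Gamma\ge2-2p$.

The good hypothesis differs between the worlds. By (2), for any $n$ and any proper learner, there are a world and a function $f_\theta$ for which the learner picks the bad hypothesis with probability greater than $1/3$. This excludes every factor below $2-2p$.

(c) Let $V$ be a fair coin and $s=2V-1$. Let $b,b'$ be independent coins of bias $p=1/\Gamma$, independent of $V$. Take $\mathcal H=\{\pm(1-2p)s\}$ and the matched worlds

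$$(S,\varepsilon)=\pm\big(2s(b-p),\;-2s(b'-p)\big).$$

In each world the two errors are $\pm s(2b-1)$ and $\pm s(2b+1-4p)$, both centered. The first has $\rho_\Gamma=1$, and the second has $\rho_\Gamma\ge3-4p$. The good hypothesis again differs between the worlds, and we conclude as in (b). ∎

#### 7.5.5 Proof of Theorem 9

Put $m_\pm(h)=\mathbb Ee^{\pm\lambda(Y-h(X))}$, and let $\hat m_\pm(h)$ be the empirical versions. The integrands lie in $[e^{-\lambda M},e^{\lambda M}]$ and are $\lambda e^{\lambda M}$-Lipschitz in the prediction. Apply symmetrization, contraction and McDiarmid's inequality to the four one-sided deviations. With probability at least $1-\delta$, we get $|\hat m_\pm-m_\pm|\le e^{-\lambda M}\kappa$ on all of $\mathcal H$. Hence

$$|\log\hat m_\pm(h)-\log m_\pm(h)|\le\kappa\qquad\text{for all }h.$$

Minimizing the cosh-loss over $b$ shows that $\hat h$ minimizes $\hat m_+\hat m_-$, and that

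$$\hat b=\frac1{2\lambda}\log\frac{\hat m_+(\hat h)}{\hat m_-(\hat h)}.$$

By independence, $\frac1{2\lambda}\log(m_+(h)m_-(h))=\Delta_\lambda(g_h)+\Delta_\lambda(\varepsilon)$. The last term does not depend on $h$, which proves the first bound. Since $\Delta_\lambda(A)\le\|A-b\|_\infty$ for every $b$, the number $\Delta=\Delta_\lambda(g_{\hat h})$ is at most $\Delta_\infty+2\kappa/\lambda$.

Write $g=g_{\hat h}$ and $b^\star=\frac1{2\lambda}\log(\mathbb Ee^{\lambda g}/\mathbb Ee^{-\lambda g})$. Then $\mathbb Ee^{\pm\lambda(g-b^\star)}=e^{\lambda\Delta}$. For $dQ/dP\le\Gamma$ and $u\ge0$, Markov's inequality gives

$$Q\Big(|g-b^\star|>\Delta+\frac{\log(2\Gamma)+u}\lambda\Big)\le e^{-u}.$$

A standard exponential variable has second moment 2, so

$$\|g-b^\star\|_{L^2(Q)}\le\Delta+\frac{\log(2\Gamma)+\sqrt2}\lambda .$$

This bounds the target standard deviation. If the noise is symmetric, it cancels from $m_+/m_-$, so $|\hat b-b^\star|\le\kappa/\lambda$. The last claim follows from the triangle inequality. ∎
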